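# Short proofs of the stationarity theorems for the natural merit function

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Júdice, Martínez and Patrício proved that a stationary point of the natural merit function, under non-negativity constraints, solves a complementarity problem whenever the Jacobian of the associated system is nonsingular there. They reached the same conclusion for monotone variational inequalities over nonempty, smoothly described convex sets whose linear constraints define a polytope. For monotone affine problems they showed that a stationary point is a solution unless the problem is infeasible. We give short, self-contained proofs of these theorems, with no additional hypotheses. The first follows from one feasible direction, the Newton direction. Each of the other two follows from two explicit feasible directions.

**Keywords** Complementarity problems · Merit functions · Feasible directions

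**Mathematics Subject Classification** 90C33 · 90C30

## 1 Introduction

Let
$$\Omega=\{(x,y,w)\in\mathbb R^{n+m+n}:\ x\ge0,\ w\ge0\},$$
and let $H$ be a continuously differentiable map from a neighborhood of $\Omega$ to $\mathbb R^{n+m}$. The *Complementarity Problem* (CP) asks for a point $(x,y,w)\in\Omega$ with
$$H(x,y,w)=0,\qquad x_1w_1=\dots=x_nw_n=0. \tag{1}$$
Linear and nonlinear complementarity problems have this form, and so do the KKT systems of variational inequalities [6].

One way to solve (1) is to minimize the sum of the squared residuals over $\Omega$. Since minimization algorithms deliver only stationary points, one needs to know when such points are solutions. Questions of this kind were studied in [10] for nonlinear complementarity problems, in [1,8] for variational inequalities, and in [7] for general linear complementarity problems. Algorithms based on this merit function appear in [2,4].

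Andreani, Júdice, Martínez and Patrício [3] gave three answers, which are Theorems 1–3 below. The theorems are theirs, and our contribution is to simplify the proofs. We are not aware of an earlier simplification.

- Theorem 1 concerns an arbitrary $H$. Its proof in [3] distinguishes three cases, according to the number of positive pairs $(x_i,w_i)$, and studies block decompositions of the Jacobian. We replace all of this by one observation: if the Jacobian is nonsingular, the Newton direction is feasible.
- Theorem 2 concerns monotone variational inequalities under a boundedness assumption. Its proof in [3] introduces four multiplier vectors for the bounds, combines five blocks of optimality conditions, and ends with an index-set analysis of the nonlinear constraints. We differentiate along two directions instead. The multipliers, the index set and the two most complicated blocks of optimality conditions never appear.
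- Theorem 3, the monotone affine case, reuses the first of these two directions and then takes three lines.

Several ingredients are known. It is classical that the Newton direction is a descent direction for the squared residual. The tendency of Newton's method for $x_iw_i=0$ to keep a zero variable at zero is a familiar difficulty in interior-point theory [5], and here it is the property we need. Our first direction for Theorem 2 is modeled on the derivative-free descent directions for monotone problems, as in [9]. The sum of cubes that it produces, the recession argument that follows it, and the comparison with a feasible point all occur in [3].

**Notation**

The norm $\|\cdot\|$ is Euclidean, and vector inequalities are componentwise. Once a point and a direction are fixed, a dot denotes the derivative at that point along that direction.

## 2 Stationary points of the natural merit function

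Write $z=(x,y,w)$ and
$$F(z)=(H(z)^\top,x_1w_1,\dots,x_nw_n)^\top,\qquad f(z)=\|F(z)\|^2 .$$
The function $f$ is the *natural merit function*. A direction $d=(\dot x,\dot y,\dot w)$ is *feasible* at $z\in\Omega$ if $\dot x_i\ge0$ whenever $x_i=0$, and $\dot w_i\ge0$ whenever $w_i=0$. The point $z$ is *stationary* for $f$ over $\Omega$ if
$$\tfrac12\dot f=F(z)^\top F'(z)\,d\ \ge\ 0\quad\text{for every feasible } d. \tag{2}$$
Equivalently, the partial derivatives of $f$ are non-negative for the variables at their bounds and zero for all other variables.

**Theorem 1** *Let $z$ be a stationary point of $f$ over $\Omega$. If $F'(z)$ is nonsingular, then $F(z)=0$.*

*Proof* Let $d=(\dot x,\dot y,\dot w)$ solve $F'(z)d=-F(z)$. The last $n$ equations of this system are
$$w_i\dot x_i+x_i\dot w_i=-x_iw_i .$$
If $x_i=0$, then $w_i\neq0$, because $F'(z)$ has no zero row, and so $\dot x_i=0$. Likewise, $w_i=0$ implies $\dot w_i=0$. Thus $d$ is feasible, and (2) gives $0\le-\|F(z)\|^2$. $\square$

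The proof uses only the linear independence of the rows of $F'(z)$. Under that assumption it also covers underdetermined systems, such as those studied in [2].

We turn to variational inequalities. Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $g=(g_1,\dots,g_l)^\top$ have convex, twice continuously differentiable components on $\mathbb R^n$. Put $\nabla g=(\nabla g_1,\dots,\nabla g_l)$ and
$$\mathcal K_1=\{x:\ Ax=b,\ x\ge0\},\qquad \mathcal K=\{x\in\mathcal K_1:\ g(x)\le0\}.$$
The problem is to find $x\in\mathcal K$ such that
$$G(x)^\top(x'-x)\ge0\quad\text{for all }x'\in\mathcal K. \tag{3}$$
Its KKT system is a CP with complementary pairs $(x,w)$ and $(\mu,\alpha)$, where $\mu,\alpha\in\mathbb R^l$, and with residuals
$$p=G(x)+\nabla g(x)\mu-A^\top y-w,\qquad r=Ax-b,\qquad s=g(x)+\alpha .$$
The set $\Omega$ is now given by $x,w,\mu,\alpha\ge0$, with $y$ free, and the natural merit function is
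$$\Phi=\|p\|^2+\|r\|^2+\|s\|^2+\sum_{i=1}^n(x_iw_i)^2+\sum_{j=1}^l(\mu_j\alpha_j)^2 .$$

As usual, a zero of $\Phi$ in $\Omega$ solves (3). Indeed, at such a point $x\in\mathcal K$, and for every $x'\in\mathcal K$ convexity gives
$$G(x)^\top(x'-x)=w^\top x'-\mu^\top\nabla g(x)^\top(x'-x)\ \ge\ \mu^\top\big(g(x)-g(x')\big)=-\mu^\top g(x')\ \ge\ 0 .$$

As in [3], *$G$ is monotone on the nullspace of $A$* means that $u^\top G'(x)u\ge0$ for all $x$ and all $u$ with $Au=0$. We use this inequality only at the stationary point.

**Theorem 2** *Assume that $G$ is monotone on the nullspace of $A$, that $\mathcal K$ is nonempty, and that $\mathcal K_1$ is bounded. Then $\Phi=0$ at every stationary point of $\Phi$ over $\Omega$. In particular, the $x$-component of such a point solves (3).*

*Proof* The partial derivatives of $\Phi/2$ with respect to $y$, $w_i$ and $\alpha_j$ are $-Ap$, $\;x_i^2w_i-p_i$ and $\mu_j^2\alpha_j+s_j$. At a stationary point, therefore, $Ap=0$ and
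$$
\begin{aligned}
p_i&\le x_i^2w_i, &&\text{with equality if } w_i>0,\\
-s_j&\le\mu_j^2\alpha_j, &&\text{with equality if }\alpha_j>0 .
\end{aligned}\tag{4}
$$

*First direction.* Take $\dot x=-p$ and $\dot\mu=s$, keeping the other variables fixed. This direction is feasible by (4). With $B=G'(x)+\sum_j\mu_j\nabla^2g_j(x)$, we have
$$\dot p=-Bp+\nabla g(x)s,\qquad \dot r=-Ap=0,\qquad \dot s=-\nabla g(x)^\top p .$$
The terms containing $\nabla g(x)$ cancel in $p^\top\dot p+s^\top\dot s$. Hence, by the equalities in (4),
$$
\begin{aligned}
0\le\tfrac12\dot\Phi&=-p^\top Bp-\sum_i x_iw_i^2p_i+\sum_j\mu_j\alpha_j^2s_j\\
&=-p^\top Bp-\sum_i(x_iw_i)^3-\sum_j(\mu_j\alpha_j)^3 .
\end{aligned}
$$
Since $Ap=0$ and $\mu\ge0$, monotonicity and convexity give $p^\top Bp\ge0$. So the cubes vanish, and (4) yields
$$x_iw_i=0,\quad \mu_j\alpha_j=0\quad\text{for all } i,j,\qquad p\le0,\qquad s\ge0. \tag{5}$$

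*Second direction.* Fix $\tilde x\in\mathcal K$. The points $\tilde x-tp$, $t\ge0$, all lie in the bounded set $\mathcal K_1$, so $p=0$. Now take the feasible direction $\dot x=\tilde x-x$, $\dot\alpha=-\alpha$, keeping the other variables fixed. Then $\dot r=-r$ and, by convexity,
$$\dot s=\nabla g(x)^\top(\tilde x-x)-\alpha\ \le\ g(\tilde x)-g(x)-\alpha\ \le\ -s .$$
All residuals other than $r$ and $s$ are zero, and $s\ge0$. Therefore
$$0\le\tfrac12\dot\Phi=r^\top\dot r+s^\top\dot s\le-\|r\|^2-\|s\|^2=-\Phi .\qquad\square$$

**Remark.** Boundedness of $\mathcal K$ cannot replace boundedness of $\mathcal K_1$. Take $n=l=1$, no equality constraints, $G\equiv-1$ and $g(x)=(x-2)^2-1$. Then $\mathcal K=[1,3]$, and the only solution of (3) is $x=3$. At $(x,w,\mu,\alpha)=(2,0,0,1)$, all partial derivatives of $\Phi$ vanish except $\partial\Phi/\partial w=2$. This point is thus stationary without being a solution.

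The derivation of (5) used neither $\mathcal K\ne\emptyset$ nor the boundedness of $\mathcal K_1$. This allows us to treat affine problems without these assumptions. Let $l=0$ and $G(x)=Mx+q$. The CP then consists of finding $(x,y,w)\in\Omega$ with $x^\top w=0$ and
$$w=q+Mx-A^\top y,\qquad Ax=b. \tag{6}$$
It is called *infeasible* if no point of $\Omega$ satisfies (6).

**Theorem 3** *Assume that $u^\top Mu\ge0$ whenever $Au=0$, and let $z=(x,y,w)$ be a stationary point over $\Omega$ of*
$$f(z)=\|q+Mx-A^\top y-w\|^2+\|Ax-b\|^2+\sum_{i=1}^n(x_iw_i)^2 .$$

*(i) If $f(z)=0$, then $z$ solves the CP.*

*(ii) If $f(z)>0$, then the CP is infeasible.*

*Proof* Part (i) is immediate. For (ii), suppose that $\tilde z\in\Omega$ satisfies (6). The direction $\tilde z-z$ is feasible, and along it $\dot p=-p$ and $\dot r=-r$, because $p$ and $r$ are affine and vanish at $\tilde z$. By (5), all products $x_iw_i$ are zero. Hence $0\le\frac12\dot f=-\|p\|^2-\|r\|^2=-f(z)$, a contradiction. $\square$

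If $M$ is also symmetric, this CP is the KKT system for minimizing $q^\top x+\frac12x^\top Mx$ over $\mathcal K_1$, and the objective is convex on that set. A stationary point of $f$ then either provides a global minimizer or shows that there is none. For $M=0$, the second alternative means that the linear program or its dual is infeasible.

## 3 Conclusions

The three theorems of [3] follow from the definition of stationarity, applied to suitable directions. When the Jacobian is nonsingular, the Newton direction suffices. In the monotone case, a direction formed from the residuals establishes complementarity. A direction toward a feasible point then completes the argument, provided that the problem is affine and feasible, or that $\mathcal K$ is nonempty and $\mathcal K_1$ is bounded. Beyond differentiation, the proofs use only the first- and second-order characterizations of convexity.
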